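# Sharp Global Guarantees for Guided Flow Matching with Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained flow model can be steered toward a reward by solving an optimal control problem at sampling time. OC-Flow (Wang et al., 2025) does this on Euclidean space and on SO(3). Its convergence theorem shows that the objective increases when a damping parameter exceeds an unspecified constant, but the proof yields only stationarity. Under the same hypotheses, we find the exact damping threshold and prove a dimension-free comparison with every competing control at every guidance strength $\alpha$. A critical strength $\alpha_*$, given by a scalar eigenvalue problem, separates two regimes. For $\alpha\le\alpha_*$, OC-Flow reaches the global optimum. For $\alpha>\alpha_*$ it can fail, and in Euclidean space no algorithm with subexponentially many model evaluations can improve the limiting constant in our comparison. Optimal transport flows escape this barrier: for concave rewards, OC-Flow converges linearly to the global optimum at every guidance strength. On SO(3), no prior is free of traps at all strengths.

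## 1 Introduction and related work

Flow matching (Lipman et al., 2023) generates data by integrating a learned vector field, and it extends to manifolds such as the rotation group (Chen and Lipman, 2024). Many applications ask for samples that also score well under a reward. FlowGrad (Liu et al., 2023) and D-Flow (Ben-Hamu et al., 2024) obtain such samples without retraining, by differentiating through the sampler.

Wang et al. (2025) placed these methods in a control framework. Their algorithm, OC-Flow, adapts the extended method of successive approximations (MSA) of Li et al. (2018). Their Theorems 2 and 5 assume that the prior, the reward and their derivatives are Lipschitz, and give
$$J(\theta^{k+1})-J(\theta^k)\ge(1-2C/\gamma)\,\epsilon_k\qquad(\gamma>2C).$$
Here $J$ is the objective, $\epsilon_k$ is the gain in the Hamiltonian, and $C$ is not computed. Their Proposition 4 also asserts that $\epsilon_k=0$ implies global optimality. The argument given establishes only Pontryagin's necessary condition, and we show that the assertion is false in general.

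Stronger conclusions have so far needed more structure. Sethi and Šiška (2024) and Feng and Lu (2026) prove global rates for convex problems. The latter require a concave Hamiltonian for every co-state, which here forces an affine prior. The suboptimality bounds for ConicFlow (Khalafi et al., 2026) also assume an affine flow. Smith and Bullo (2023) and Reisinger et al. (2023) obtain linear convergence for nonlinear systems under sufficient conditions such as a short horizon or strongly contracting dynamics. To our knowledge, no earlier work locates the boundary of global convergence for OC-Flow or gives an optimal guarantee beyond it.

This paper makes four contributions.

1. We prove a **global guarantee at every guidance strength** under the original hypotheses, with the exact damping threshold (Theorem 2).
2. We show that its limiting constant is **optimal among all algorithms** that make subexponentially many evaluations in Euclidean space (Theorem 3).
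3. We prove **global linear convergence at every strength for optimal transport priors** and concave rewards, with a sharp extension to nearby flows (Theorem 4 to Proposition 6).
4. We compute the **exact effect of curvature on SO(3)**, and exhibit a topological obstruction that affects every prior there (Theorem 7, Proposition 8).

## 2 Preliminaries on controlled flows

**State spaces.** We treat both settings at once by working on the group $\mathbb R^d\times\mathrm{SO}(3)^n$, where either factor may be absent. Its Lie algebra $\mathfrak g$ carries the Euclidean and Frobenius inner products. Each map $[\xi,\cdot]$ is skew-adjoint, and
$$|[\xi,\zeta]|\le c\,|\xi||\zeta|,\qquad c=0\text{ if }n=0,\qquad c=1/\sqrt2\text{ if }n\ge1.$$
The largest sectional curvature is $K=c^2/4$. We write $Df(x)\xi$ and $D^2f(x)[\xi,\xi]$ for the first two derivatives of $s\mapsto f(x\exp s\xi)$ at $0$, and define $\nabla\Phi\in\mathfrak g$ accordingly. On $\mathbb R^d$, read $x\exp\xi$ as $x+\xi$ and $x^{-1}\dot x$ as $\dot x$.

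**Objective and algorithm.** Fix a prior $f$, a reward $\Phi$ and an initial point $x_0$. For a control $\theta\in L^2([0,1];\mathfrak g)$, with norm $\|\theta\|$, set
$$x_t^{-1}\dot x_t=f_t(x_t)+\theta_t,\qquad F(\theta)=\Phi(x_1),\qquad J(\theta)=\alpha F(\theta)-\tfrac12\|\theta\|^2,\qquad J^*=\sup J.$$
The normalized co-state $p^\theta$ solves
$$\dot p_t=-[f_t(x_t)+\theta_t,\,p_t]-Df_t(x_t)^\top p_t,\qquad p_1=\nabla\Phi(x_1).$$
OC-Flow with damping $\gamma\ge0$ is the iteration
$$\theta^{k+1}=\frac{\gamma}{1+\gamma}\,\theta^k+\frac{\alpha}{1+\gamma}\,p^{\theta^k}.\tag{1}$$
Its Hamiltonian gain is $\epsilon_k=\alpha\langle p^{\theta^k},\theta^{k+1}-\theta^k\rangle-\frac12\|\theta^{k+1}\|^2+\frac12\|\theta^k\|^2$.

**Regularity.** Throughout, $f_t$, $\Phi$, $Df_t$ and $\nabla\Phi$ are $L$-Lipschitz, as in Wang et al., and $t\mapsto f_t(x)$ is bounded and measurable for each $x$. Matrices $Df_t$ carry the operator norm. We fix $\ell,M\ge0$ and $G,S>0$ such that, for all $t$, all unit $\xi$ and almost every $x$,
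$$\langle Df_t\,\xi,\xi\rangle\le\ell,\qquad \big|D^2f_t[\xi,\xi]+[\xi,Df_t\,\xi]\big|\le M,\qquad|\nabla\Phi|\le G,\qquad|D^2\Phi[\xi,\xi]|\le S.\tag{2}$$
This adds no hypothesis, since $\ell=G=S=L$ and $M=(1+c)L$ always work. We put $P_t=Ge^{\ell(1-t)}$ and $\Gamma^2=\int_0^1P_t^2\,dt$.

## 3 Global guarantees for guided flow matching

### 3.1 The critical guidance strength

For scalar $\rho\in H^1([0,1])$ with $\rho_0=0$, define
$$Q_\alpha(\rho)=\int_0^1\Big[(\dot\rho_t-\ell\rho_t)^2-\big(\alpha MP_t+K\alpha^2P_t^2\big)\rho_t^2\Big]dt-\alpha S\rho_1^2,$$
$$\alpha_*=\max\{\alpha\ge0:\ Q_\alpha(\rho)\ge0\text{ for all }\rho\}.$$
Cauchy–Schwarz gives $\rho_t^2\le\|\dot\rho-\ell\rho\|^2\int_0^te^{2\ell s}ds$, with equality attainable at $t=1$. Hence $0<\alpha_*<\infty$. On $\mathbb R^d$ with all four constants equal to $L$, the same inequality gives
$$\tfrac12(e^{2L}-1)\le1/\alpha_*\le e^{2L}-e^L.$$
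For $K=0$ and $\ell,M>0$, the Euler–Lagrange equation of $Q_\alpha$ is Bessel's equation of order 2 in the variable $2\sqrt{\alpha MP_t}/\ell$.

This scalar problem controls the whole landscape.

**Proposition 1.** *We have $\nabla F(\theta)=p^\theta$ and $|p^\theta_t|\le P_t$. The map $\nabla F$ is $(1/\alpha_*)$-Lipschitz on $L^2$.*

Our main theorem follows from it on every state space of Section 2.

**Theorem 2.** *Let $\alpha>0$, $\kappa=\alpha/\alpha_*$ and $q=(\gamma+\kappa)/(1+\gamma)$.*

*(a) For every $\gamma\ge0$,*
$$J(\theta^{k+1})-J(\theta^k)\ge\Big(1-\frac{\kappa}{1+2\gamma}\Big)\epsilon_k.$$
*Thus $J(\theta^k)$ is nondecreasing and $\epsilon_k\to0$ whenever $\gamma>(\kappa-1)/2$.*

*(b) If $\alpha<\alpha_*$, then $J$ has a unique maximizer $\theta^*$, and $\|\theta^k-\theta^*\|\le q^k\|\theta^0-\theta^*\|$ for every $\gamma\ge0$.*

*(c) For every $\alpha$, every $\gamma\ge\kappa$, every $k\ge1$ and every control $\phi$,*
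$$J(\theta^k)\ \ge\ J(\phi)-\frac{\kappa-1}{2(1-q^{-k})}\,\|\phi-\theta^0\|^2.\tag{3}$$
*When $\kappa=1$, the coefficient is $(1+\gamma)/(2k)$.*

*(d) If $\gamma\ge\kappa$ and $\theta^0=0$, then*
$$J^*-\lim_kJ(\theta^k)\le\tfrac12\Gamma^2\alpha\,(\alpha-\alpha_*)_+.\tag{4}$$

For $\alpha\le\alpha_*$, the coefficient in (3) tends to zero, so OC-Flow reaches the optimal value. For $\alpha>\alpha_*$, it tends geometrically to $(\kappa-1)/2$. With $\theta^0=0$, this says that $\lim_kJ(\theta^k)/\alpha$ is at least the global maximum of $F(\phi)-\|\phi\|^2/(2\alpha_*)$, the normalized objective at the critical strength.

### 3.2 Optimality on Euclidean space

The loss above $\alpha_*$ is not specific to OC-Flow. A *query* at $(t,x)$ returns $f_t(x)$, $Df_t(x)$, $\Phi(x)$ and $\nabla\Phi(x)$. We call a task *exponentially hard* if there is $c_0>0$ such that, for all large $d$, every randomized algorithm with at most $e^{c_0d}$ queries fails with probability above $1/2$ on some instance.

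**Theorem 3.** *Fix $\ell,M,G,S$ and $\alpha>\alpha_*$, and consider instances on $\mathbb R^d$ satisfying (2).*

*(a) For each $\kappa'\in[1,\kappa)$ there is $\varepsilon>0$, independent of $d$, for which it is exponentially hard, given $\theta^0$, to find $\theta$ with*
$$J(\theta)\ge\sup_\phi\Big[J(\phi)-\frac{\kappa'-1}2\|\phi-\theta^0\|^2\Big]-\varepsilon.$$
*In particular, taking $\kappa'=1$, finding an $\varepsilon$-optimal control is exponentially hard.*

*(b) Let $\alpha_0=G^2/(S\Gamma^2)$. Finding an $\varepsilon$-optimal control is exponentially hard whenever $0<\varepsilon<\frac12\Gamma^2\alpha(\alpha-\alpha_0)$.*

We have $\alpha_0=\alpha_*$ when $M=0$. So (4) is exactly optimal in that case, and asymptotically optimal as $\alpha\to\infty$ in general.

When all four constants equal $L$, the instances in (a) satisfy the hypotheses of Wang et al. with that same $L$. On them, OC-Flow started at zero converges to a non-optimal fixed point. The global optimality assertion therefore holds on this class exactly when $\alpha\le\alpha_*$.

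The hard priors are autonomous. For such priors Euler's method computes a co-state to accuracy $\eta$ with $O(1/\eta)$ queries. The implied constant depends only on $L$, $\|\theta\|$ and $|f(x_0)|$. Since the update (1) is $q$-Lipschitz, any fixed number of OC-Flow steps can be simulated in the query model with no further dependence on $d$.

### 3.3 Optimal transport priors

Theorem 3 shows that Lipschitz bounds alone cannot give global convergence beyond $\alpha_*$. The geometry of the flow can. For a prior on $\mathbb R^d$ that is $C^1$ in $(t,x)$, define its *acceleration* and *curl* by
$$a_t=\partial_tf_t+Df_t\,f_t,\qquad\Omega_t=Df_t-Df_t^\top.$$
Let $0\le\omega<\pi$ and $\lambda<\omega\cot\omega$, where $0\cot0=1$. Then there is $\sigma>0$ such that
$$\|\dot y\|^2-\omega^2\|y\|^2-\lambda|y_1|^2\ge\sigma\|\dot y\|^2\qquad(y\in H^1,\ y_0=0).\tag{5}$$
For $\omega=0$ one can take $\sigma=1-\lambda_+$.

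**Theorem 4.** *Suppose that the maps $a_t+\omega^2\,\mathrm{id}$ and $\lambda\,\mathrm{id}-f_1-\alpha\nabla\Phi$ are monotone. Suppose that each $\Omega_t$ is bounded by $C_0$ and is $C_1$-Lipschitz, and that*
$$m:=\sigma-(1+L)C_0-\frac4{\pi^2}\,\alpha Ge^\ell C_1>0.$$
*Then $J$ has a unique maximizer. OC-Flow with $\theta^0=0$ and $\gamma\ge\kappa$ converges to it, and*
$$J^*-J(\theta^k)\le\Big(1-\frac m{(1+\gamma)(1+L)^2}\Big)^k\big(J^*-J(\theta^0)\big).$$
*If the curl vanishes, $\theta^0$ may be arbitrary.*

Call $f$ an *optimal transport prior* if it is $C^1$ and
$$f_t\big((1-t)x+t\nabla\varphi(x)\big)=\nabla\varphi(x)-x$$
for a convex function $\varphi$. This is the exact flow matching field for the optimal coupling of noise and data (Brenier, 1991; Tong et al., 2024). It may be nonlinear, and the data may be multimodal. We write $\varphi^*$ for the convex conjugate.

**Corollary 5.** *For an optimal transport prior, a concave reward, every $\alpha>0$, every $\theta^0$ and every $\gamma\ge\kappa$,*
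$$J^*-J(\theta^k)\le\Big(1-\frac1{(1+\gamma)(1+L)^3}\Big)^k\big(J^*-J(\theta^0)\big).$$
*The limiting trajectory is the straight line from $x_0$ to $\nabla(\varphi^*-\alpha\Phi)^*(x_0)$. The guided sampler is therefore again an optimal transport map.*

This does not come from concavity of $J$. Indeed, $J$ is concave for all $\alpha$ and both signs of a linear reward only if $F$ is affine. Concavity appears instead when the objective is written as a function of the trajectory.

The hypotheses are sharp in the following senses.

**Proposition 6.**

*(a) For any optimal transport prior and any reward such that $\varphi^*-\alpha\Phi$ is not convex, OC-Flow has a non-optimal fixed point for some $x_0$.*

*(b) If $0<\omega<\pi$ and $\lambda>\omega\cot\omega$, some curl-free instance satisfies both monotonicity conditions and has a non-optimal fixed point.*

*(c) If $\alpha GC_1>\pi^2/4$, then for some $\varepsilon>0$ it is exponentially hard to find an $\varepsilon$-optimal control. This holds even with a linear reward, zero acceleration, and arbitrarily small $\|Df\|$.*

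By (c), straight trajectories alone do not suffice, and the constant $4/\pi^2$ cannot be lowered.

### 3.4 Connection to other convergence analyses

| Analysis | Prior | Reward | Strength | Guarantee |
|---|---|---|---|---|
| Wang et al. (2025) | general | general | any | ascent, $\epsilon_k\to0$ |
| Feng and Lu (2026) | affine | concave | any | global, linear rate |
| Theorem 2(b) | general | general | $\alpha<\alpha_*$ (sharp) | global, linear rate |
| Theorem 2(c) | general | general | any | optimal global comparison |
| Corollary 5 | optimal transport | concave | any | global, linear rate |

*Table 1: Guarantees for the problem of Section 2. "General" refers to its Lipschitz hypotheses.*

Several of our tools are classical. The form $Q_\alpha$ is a Jacobi–Sturm comparison. The passage from Proposition 1 to (3) is a discrete version of a known estimate for gradient flows of semiconvex functionals (Ambrosio et al., 2008; Daneri and Savaré, 2008). Hiding a random direction from an oracle goes back to Nemirovsky and Yudin (1983).

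The integration by parts behind Theorem 4 is the calibration argument of the calculus of variations, which also underlies action matching (Neklyudov et al., 2023). Kornilov et al. (2024) computed the flow matching loss of an optimal transport field along straight lines, for use in training.

## 4 Global guarantees for guided flow matching on SO(3)

### 4.1 Sharpness of the convergence theorem

Theorem 2 applies to SO(3) with $K=1/8$. Rotations do not commute, so a perturbation that circles around the co-state produces a net motion along it. This accounts for the term $K\alpha^2P_t^2$ in $Q_\alpha$, and its coefficient is exact.

**Theorem 7.** *On SO(3), suppose $0<\sqrt2\,\ell\le M$ and $G\le\sqrt2\,S$. Among instances satisfying (2):*

*(a) The Lipschitz constant $1/\alpha_*$ in Proposition 1 is the best possible.*

*(b) If $\alpha>\alpha_*$, some instance has a non-optimal fixed point, and the limiting coefficient $(\kappa-1)/2$ in (3) cannot be lowered.*

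*(c) If $0\le\gamma<(\kappa-1)/2$, some OC-Flow step strictly decreases $J$.*

*The same statements hold on $\mathbb R^d$ with no restriction on the constants.*

The restrictions leave room to extend a local construction to the compact group. The default constants of Section 2 satisfy them.

### 4.2 A topological obstruction

Corollary 5 has no counterpart on SO(3), even for a squared-distance reward. The cause is the fundamental group, in the spirit of the obstruction to attitude stabilization of Bhat and Bernstein (2000).

**Proposition 8.** *Take any prior on SO(3) and any $x_0$. Let $\bar x$ be the unguided trajectory, and let $\Phi(x)=-\|x-\bar x_1\|_F^2$. For all large $\alpha$ and all $\gamma\ge\kappa$, there is a nonempty open set of initial controls from which $\lim_kJ(\theta^k)<J^*$.*

## 5 Conclusions and discussion

A single number, $\alpha/\alpha_*$, determines the damping that OC-Flow needs, whether global convergence is guaranteed, and the optimal comparison constant when it is not. Optimal transport priors remove the limit on guidance strength for concave rewards. This gives a reason to prefer them beyond the straightness of their trajectories.

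Our lower bounds are worst-case in $x_0$. The exponential query bounds are proved only on $\mathbb R^d$. On SO(3), sharpness concerns OC-Flow itself and the class (2). It remains open whether (4) is exactly optimal when $M>0$.

## Appendix A: Proofs

### A.1 Proof for Proposition 1

**Reduction to smooth data.** Average $f_t(zx)$ and $\Phi(zx)$ against a smooth probability density in $z$ supported near the identity. Left translation commutes with $D$, and the constraints (2) are convex, so they persist. The averaged data have bounded derivatives of every positive order. They converge uniformly, together with their first derivatives, as the support shrinks.

By Grönwall's inequality, the states and co-states converge too. We may therefore assume that the data are smooth in $x$. The trajectory then depends smoothly on $\theta\in L^2$, because the dynamics are affine in $\theta$.

**Variations.** Put $U_t=f_t(x_t)+\theta_t$ and $\mathcal D\zeta=\dot\zeta+[U,\zeta]$. Skew-adjointness gives
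$$\tfrac{d}{dt}\langle\zeta,\zeta'\rangle=\langle\mathcal D\zeta,\zeta'\rangle+\langle\zeta,\mathcal D\zeta'\rangle.$$
The co-state equation is $\mathcal Dp=-Df^\top p$. Hence $-\frac d{dt}|p|^2\le2\ell|p|^2$, so $|p_t|\le P_t$.

Write the trajectory of $\theta+sv$ as $x_t\exp\zeta_t$, with $\zeta=sy+\frac{s^2}2w+O(s^3)$ and $y_0=w_0=0$. Up to terms of order $s^3$,
$$\mathrm{Ad}_{\exp(-\zeta)}U=U+[U,\zeta]-\tfrac12[\zeta,[U,\zeta]],\qquad\exp(-\zeta)\tfrac d{dt}\exp\zeta=\dot\zeta-\tfrac12[\zeta,\dot\zeta].$$
The state equation becomes
$$\mathcal D\zeta-\tfrac12[\zeta,\mathcal D\zeta]=Df\,\zeta+\tfrac12D^2f[\zeta,\zeta]+sv+O(s^3).$$
Matching powers of $s$ gives
$$\mathcal Dy=Df\,y+v,\qquad\mathcal Dw=Df\,w+D^2f[y,y]+[y,Df\,y+v].$$
Pair these equations with $p$ and integrate. The first yields $dF[v]=\langle p_1,y_1\rangle=\int\langle p,v\rangle\,dt$. The second yields
$$D^2F[v,v]=D^2\Phi[y_1,y_1]+\int_0^1\big\langle p,\ D^2f[y,y]+[y,Df\,y]+[y,v]\big\rangle\,dt.\tag{6}$$

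**Comparison.** Split $v_t=v_t^\parallel+v_t^\perp$ into parts parallel and orthogonal to $y_t$, with $v^\perp_t=0$ where $y_t=0$. Almost everywhere,
$$\tfrac d{dt}|y|\le\ell|y|+|v^\parallel|,\qquad|[y,v]|\le c\,|y|\,|v^\perp|.$$
Let $\dot\rho=\ell\rho+|v^\parallel|$ with $\rho_0=0$, so that $|y|\le\rho$. Since $\alpha_*cP\rho|v^\perp|\le|v^\perp|^2+K\alpha_*^2P^2\rho^2$, formulas (2) and (6) give
$$\alpha_*|D^2F[v,v]|\le\|v^\perp\|^2+\alpha_*S\rho_1^2+\int_0^1(\alpha_*MP+K\alpha_*^2P^2)\rho^2\,dt=\|v\|^2-Q_{\alpha_*}(\rho)\le\|v\|^2.$$
The Hessian is self-adjoint, so its norm is at most $1/\alpha_*$. ∎

### A.2 Proof for Theorem 2

Let $h=1/(1+\gamma)$ and $r^k=\nabla J(\theta^k)=\alpha p^{\theta^k}-\theta^k$. Then $\theta^{k+1}=\theta^k+hr^k$ and $\epsilon_k=(h-h^2/2)\|r^k\|^2$. Proposition 1 gives $J^*\le J(0)+\alpha^2\Gamma^2/2$ and
$$-\frac{\kappa+1}2\|\phi-\theta\|^2\le J(\phi)-J(\theta)-\langle\nabla J(\theta),\phi-\theta\rangle\le\frac{\kappa-1}2\|\phi-\theta\|^2.\tag{7}$$

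(a) The lower bound in (7) gives
$$J(\theta^{k+1})-J(\theta^k)\ge\Big(h-\frac{(1+\kappa)h^2}2\Big)\|r^k\|^2=\Big(1-\frac\kappa{1+2\gamma}\Big)\epsilon_k.\tag{8}$$
If the last factor in parentheses is positive, summation shows $\sum_k\epsilon_k<\infty$.

(b) By (7), $J$ is strongly concave. The map (1) is a $q$-contraction, and its fixed point is the maximizer.

(c) Since $\gamma\ge\kappa$, the gain in (8) is at least $\frac h2\|r^k\|^2$. Put $\Delta_j=\|\phi-\theta^j\|^2$, so that
$$\Delta_j-\Delta_{j+1}=2h\langle r^j,\phi-\theta^j\rangle-h^2\|r^j\|^2.$$
The upper bound in (7) and the identity $q=1+h(\kappa-1)$ give
$$J(\phi)-J(\theta^{j+1})\le\langle r^j,\phi-\theta^j\rangle+\frac{\kappa-1}2\Delta_j-\frac h2\|r^j\|^2=\frac{q\Delta_j-\Delta_{j+1}}{2h}.$$
Multiply by $q^{-j-1}$ and sum over $j<k$. Since $J(\theta^j)$ is nondecreasing,
$$\big(J(\phi)-J(\theta^k)\big)\sum_{j=1}^kq^{-j}\le\frac{\Delta_0}{2h}.$$
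This is (3).

(d) The case $\kappa\le1$ follows directly from (c). For $\kappa>1$ and any control $\theta$, apply (c) with $\phi=\theta/\kappa$. As $F$ is $\Gamma$-Lipschitz,
$$\lim_kJ(\theta^k)\ge\alpha F(\theta/\kappa)-\frac{\|\theta\|^2}{2\kappa}\ge J(\theta)-\Big(1-\frac1\kappa\Big)\Big(\alpha\Gamma\|\theta\|-\frac{\|\theta\|^2}2\Big)\ge J(\theta)-\Big(1-\frac1\kappa\Big)\frac{\alpha^2\Gamma^2}2.$$
Take the supremum over $\theta$. ∎

### A.3 Proof for Theorem 3

**The instances.** Fix a unit vector $\mathbf e$, and let $z$ denote the projection of $x$ onto $\mathbf e^\perp$. Let $b>0$ and $0<\delta<1$. Define $\chi_b$ by $\chi_b(0)=0$ and $\chi_b'(s)=\min(s_+,b)$. For a unit vector $u\perp\mathbf e$, set
$$g_u(z)=(1+\delta)^{-2}\chi_b\big(\langle u,z\rangle-\delta|z|\big).$$
This function is $C^1$. With $\hat z=z/|z|$, we have almost everywhere
$$(1+\delta)^2D^2g_u=\chi_b''\,(u-\delta\hat z)(u-\delta\hat z)^\top-\delta\,\frac{\chi_b'}{|z|}\,(I-\hat z\hat z^\top),\qquad0\le\chi_b'\le|z|.$$
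It therefore has the following properties.

- $|\nabla g_u|\le b$, and $\nabla g_u$ is 1-Lipschitz.
- $g_u$ and $\nabla g_u$ vanish where $\langle u,z\rangle\le\delta|z|$.
- $0\le g_u(z)\le\frac12\langle u,z\rangle^2$.
- $g_u(su)=\nu s^2/2$ for $0\le s\le b$, where $\nu=(1-\delta)^2/(1+\delta)^2$.

Take $x_0=0$ and
$$f(x)=\ell'x+Mg_u(z)\,\mathbf e,\qquad\Phi(x)=G'\langle\mathbf e,x\rangle+Sg_u(z).\tag{9}$$
With $\ell'=\ell-Mb$ and $G'=G-Sb\ge0$, this satisfies (2). If $\ell'\ge0$, then also $\|Df\|\le\ell$.

Put $P'_t=G'e^{\ell'(1-t)}$ and $\bar\theta_t=\alpha P'_t\mathbf e$. The projected state solves $\dot z=\ell'z+\theta^\perp$, where $\theta^\perp$ is the projection of $\theta$ onto $\mathbf e^\perp$. This equation does not involve $u$. Solving for $\langle\mathbf e,x_1\rangle$ and completing the square gives
$$J(\theta)-J(\bar\theta)=\alpha Sg_u(z_1)+\alpha M\int_0^1P'_t\,g_u(z_t)\,dt-\tfrac12\|\theta-\bar\theta\|^2.\tag{10}$$
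From $\theta^0=0$, OC-Flow keeps $z\equiv0$ and converges to $\bar\theta$.

**Few queries cannot beat $\bar\theta$.** Draw $u$ uniformly. Fix the random seed of an algorithm that makes $N$ queries, and run it on (9) with $g_u$ replaced by $0$. The queries and the output $\theta$ of this run are independent of $u$.

For $u$ uniform on the unit sphere of $\mathbb R^{d-1}$ and any fixed $z$,
$$\Pr\big(\langle u,z\rangle>\delta|z|\big)\le e^{-(d-1)\delta^2/2}$$
(Ball, 1997, Lemma 2.2). So the true run coincides with this one, except with probability at most $Ne^{-(d-1)\delta^2/2}$.

For the fixed output $\theta$, we have $|z_t|\le e^{|\ell'|}\|\theta-\bar\theta\|$ and $\mathbb E\,g_u(z_t)\le|z_t|^2/(2(d-1))$. Markov's inequality in (10) shows that $J(\theta)>J(\bar\theta)$ has probability $O(1/d)$, uniformly in $\theta$. Averaging over the seed, we find some $u$ for which
$$\Pr\big(J(\text{output})>J(\bar\theta)\big)\le Ne^{-(d-1)\delta^2/2}+O(1/d).\tag{11}$$
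This is below $1/2$ for $N\le e^{\delta^2d/4}$ and large $d$.

**Part (a).** Let $\alpha'=\alpha/\kappa'>\alpha_*$, and choose $\rho$ with $Q_{\alpha'}(\rho)<0$. Replacing $\rho$ by $|\rho|$ does not change $Q_{\alpha'}$, so assume $\rho\ge0$. For small $b$ and $\delta$, continuity gives
$$\nu\alpha\Big(S\rho_1^2+M\int_0^1P'\rho^2\,dt\Big)>\kappa'\|\dot\rho-\ell'\rho\|^2.$$
Rescale $\rho$ so that $\rho\le b$. The control $\phi=\bar\theta+(\dot\rho-\ell'\rho)u$ has $z_t=\rho_tu$. By (10),
$$2\varepsilon:=J(\phi)-\frac{\kappa'-1}2\|\phi-\bar\theta\|^2-J(\bar\theta)>0,$$
and $\varepsilon$ depends on neither $d$ nor $u$. With $\theta^0=\bar\theta$, success requires $J(\theta)\ge J(\bar\theta)+\varepsilon$. Now apply (11).

**Part (b).** Use (9) with $M$ replaced by $0$ and $b=G/S$. Then $\ell'=\ell$, $G'=0$, $\bar\theta=0$ and $J(\bar\theta)=0$. The control $\phi_t=\alpha P_tu$ reaches $z_1=(\alpha\Gamma^2/G)u$. Since $\chi_b(s)\ge bs-b^2/2$,
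$$\lim_{\delta\to0}J(\phi)\ge\frac{\alpha^2\Gamma^2}2-\frac{\alpha G^2}{2S}=\tfrac12\Gamma^2\alpha(\alpha-\alpha_0).$$
Choose $\delta$ so that $J(\phi)>\varepsilon$, and apply (11). ∎

### A.4 Proof for Theorem 4

**Inequality (5).** Expanding $\int|\dot y-\omega\cot(\omega t)y|^2dt\ge0$ and integrating by parts gives
$$\|\dot y\|^2-\omega^2\|y\|^2\ge\omega\cot\omega\,|y_1|^2.$$
The boundary term at $0$ vanishes because $|y_t|^2=o(t)$. Apply this with $\omega/\sqrt{1-\sigma}$ in place of $\omega$, and multiply by $1-\sigma$. For small $\sigma>0$ this yields (5).

**The objective on trajectories.** The relation $\theta=\dot x-f_t(x)$ is a bijection between controls and $H^1$ paths starting at $x_0$. Write $\mathcal J(x)=J(\theta)$. For $y\in H^1$ with $y_0=0$,
$$d\mathcal J(x)[y]=\alpha\langle\nabla\Phi(x_1),y_1\rangle-\int_0^1\langle\dot x-f,\ \dot y-Df\,y\rangle\,dt.$$
Integrate $\langle f,\dot y\rangle$ by parts, using $\frac d{dt}f_t(x_t)=a_t+Df_t\,\theta_t$. This gives
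$$d\mathcal J(x)[y]=\big\langle(f_1+\alpha\nabla\Phi)(x_1),y_1\big\rangle-\int_0^1\Big(\langle\dot x,\dot y\rangle+\big\langle a_t(x_t)+\Omega_t(x_t)\theta_t,\ y_t\big\rangle\Big)dt.\tag{12}$$

Assume $|\theta_t|\le\alpha Ge^\ell$. By (1) and Proposition 1, this holds at every fixed point and at every iterate from $\theta^0=0$. The assumption is not needed when the curl vanishes.

Let $\theta'$ be the control of $x+y$. Wirtinger's inequality $\|y\|\le\frac2\pi\|\dot y\|$ gives $\|\theta'-\theta\|\le(1+L)\|\dot y\|$. Decompose
$$\Omega(x+y)\theta'-\Omega(x)\theta=\Omega(x+y)(\theta'-\theta)+\big(\Omega(x+y)-\Omega(x)\big)\theta.$$
The $L^2$ pairing of this expression with $y$ has absolute value at most
$$\Big((1+L)C_0+\frac4{\pi^2}\alpha Ge^\ell C_1\Big)\|\dot y\|^2.$$
Together with the monotonicity assumptions, (5) and (12), this yields
$$\big(d\mathcal J(x+y)-d\mathcal J(x)\big)[y]\le-m\|\dot y\|^2.$$
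Replace $y$ by $sy$, divide by $s$, and integrate over $s\in(0,1]$:
$$\mathcal J(x+y)\le\mathcal J(x)+d\mathcal J(x)[y]-\frac m2\|\dot y\|^2.\tag{13}$$

**Return to controls.** By the chain rule,
$$d\mathcal J(x)[y]=\langle\nabla J(\theta),\dot y-Df\,y\rangle\le(1+L)\|\nabla J(\theta)\|\,\|\dot y\|.$$
Taking the supremum over $y$ in (13) gives
$$J^*-J(\theta)\le\frac{(1+L)^2}{2m}\|\nabla J(\theta)\|^2.$$
Each step gains at least $\frac h2\|r^k\|^2$ by (8), which proves the rate. It follows that $\|r^k\|$ decays geometrically, so the iterates converge to a maximizer. Inequality (13) at that maximizer gives uniqueness. ∎

### A.5 Proofs for Corollary 5 and Proposition 6

**Corollary 5.** The flow lines have constant velocity and fill space, so $a=0$. Let $A=Df_0(x)=D^2\varphi(x)-I$. The matrix $I+tA$ is positive semidefinite by convexity. It is invertible because it is the Jacobian of the flow.

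Along the flow, $Df_t=A(I+tA)^{-1}$. This is symmetric, so the curl vanishes. The eigenvalues of $Df_1$ are $s/(1+s)$ with $-1<s\le L$. For concave $\Phi$, Theorem 4 therefore applies with $\omega=0$, $\lambda=L/(1+L)$ and $m=\sigma=1/(1+L)$.

Put $W=\varphi^*-\alpha\Phi$, and note that $f_1=\mathrm{id}-\nabla\varphi^*$. By (12), a path is stationary exactly when it has constant velocity and $\nabla W(x_1)=x_0$. Since $W$ is strongly convex, $x_1=\nabla W^*(x_0)$. ∎

**Proposition 6(a).** The description of stationary paths above does not use concavity of $\Phi$. By (12), the constant-velocity path ending at $z$ has value $\langle x_0,z\rangle-W(z)$, up to an additive constant. If $W$ is not convex, its tangent plane at some point $z$ fails to lie below its graph. For $x_0=\nabla W(z)$, the path to $z$ is then stationary and not optimal.

**Proposition 6(b).** Let $f_t(x)=A_tx$ with $A_t=-\omega\tan(\omega(t-\frac12))$. Then $a_t(x)=-\omega^2x$ and $A_1<\omega\cot\omega<\lambda$. Take $\alpha\Phi(x)=(\lambda-A_1)\chi_1(|x|)$ and $x_0=0$. Both monotonicity conditions hold, and $\theta=0$ is a fixed point with value $0$. For small $s\ne0$, formula (12) shows that the path $s\sin(\omega t)\,\mathbf e$ has value
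$$\tfrac12s^2(\lambda-\omega\cot\omega)\sin^2\omega>0.$$

**Proposition 6(c).** In (9), take $\ell'=0$, $G'=G$ and $M=C_1$, and omit the term $Sg_u$. The reward is linear, and $a=0$ because $\nabla g_u\perp\mathbf e$. Both $Df$ and the curl are $C_1$-Lipschitz and bounded by $C_1b$, where $b>0$ is arbitrary. With $\rho_t=b\sin(\pi t/2)$, formula (10) gives
$$J(\bar\theta+\dot\rho\,u)-J(\bar\theta)=\tfrac12\big(\nu\alpha GC_1-\pi^2/4\big)\|\rho\|^2.$$
This is positive for small $\delta$ and independent of $d$. Apply (11). ∎

### A.6 Proof for Theorem 7

Fix $0<\kappa'<\kappa$, put $\alpha'=\alpha/\kappa'$, and choose $\rho$ with $Q_{\alpha'}(\rho)<0$. Choose positive $\ell',M',G',S'$ slightly below $\ell,M,G,S$, so that the corresponding form still satisfies $Q'_{\alpha'}(\rho)<0$. Put $P'_t=G'e^{\ell'(1-t)}$. Let $\mathbf e_1,\mathbf e_2,\mathbf e$ be an orthonormal basis of $\mathfrak{so}(3)$ with $[\mathbf e_1,\mathbf e_2]=c\,\mathbf e$.

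**A small bump.** Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small $b,\tau>0$, set
$$\beta(\exp\zeta)=\tfrac12|\zeta|^2\,\eta\big(\tau\log(|\zeta|/b)\big)\qquad(|\zeta|\le b),$$
and extend $\beta$ by zero. At the identity, $\beta=0$, $\nabla\beta=0$ and $D^2\beta[\xi,\xi]=|\xi|^2$. Since $\exp$ is a normal chart, everywhere
$$|\nabla\beta|=O(b),\qquad|D^2\beta[\xi,\xi]|\le\big(1+O(\tau+b)\big)|\xi|^2.$$

**The instances.** Write $\operatorname{sk}x=(x-x^\top)/2$. For either choice of sign, take $x_0=I$ and
$$f_t(x)=\ell'\operatorname{sk}x\pm M'\beta(x)\,\mathbf e-\alpha P'_t\,\mathbf e,\qquad\Phi(x)=G'\langle\mathbf e,\operatorname{sk}x\rangle\pm S'\beta(x).$$
The first two derivatives of $\operatorname{sk}$ along $\xi$ are $\operatorname{sk}(x\xi)$ and $\operatorname{sk}(x\xi^2)$. Their norms are at most $|\xi|$ and $c|\xi|^2$.

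Without the bump, the four quantities in (2) are thus at most $\ell'$, $\sqrt2\,\ell'$, $G'$ and $G'/\sqrt2$. The second and fourth vanish at $I$, so they are $O(b)$ on the support of $\beta$. Hence (2) holds for small $b$ and $\tau$.

The control $\bar\theta_t=\alpha P'_t\mathbf e$ keeps the state at $I$, and its co-state is $P'_t\mathbf e$. It is therefore a fixed point.

**The extremal variation.** Take
$$y_t=\rho_t(\cos\psi_t\,\mathbf e_1+\sin\psi_t\,\mathbf e_2),\qquad\dot\psi_t=\pm\tfrac12c\alpha'P'_t,\qquad v=\dot y-\ell'y.$$
Then $|v|^2=(\dot\rho-\ell'\rho)^2+\rho^2\dot\psi^2$ and $\langle\mathbf e,[y,v]\rangle=c\rho^2\dot\psi$. Substituting into (6) gives
$$\|v\|^2\mp\alpha'D^2F(\bar\theta)[v,v]=Q'_{\alpha'}(\rho)<0.$$
Equivalently,
$$\pm\,\alpha D^2F(\bar\theta)[v,v]>\kappa'\|v\|^2.\tag{14}$$
On $\mathbb R^d$, replace $\operatorname{sk}x$ by $x$ and take $y=\rho\,\mathbf e$. The linear terms have no second derivatives, so (14) follows with no restriction on the constants. In this case $\ell'$ may be negative, and we take $M'=0$ if $M=0$.

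**Conclusions.** Letting $\kappa'\uparrow\kappa$ proves (a).

For (b), take the plus sign and $\kappa'>1$. For small $s\ne0$, (14) gives
$$J(\bar\theta+sv)-J(\bar\theta)>\frac{\kappa'-1}2\|sv\|^2,$$
while OC-Flow started at $\bar\theta$ never moves.

For (c), take the minus sign and $\kappa'>1+2\gamma$. The self-adjoint operator $B=D^2J(\bar\theta)$ has spectrum below $-1-\kappa'<-2/h$. Choose a nonzero $v$ in the corresponding spectral subspace. One step from $\bar\theta+sv$ changes $J$ by
$$\frac{s^2}2\Big\langle B\big((I+hB)^2-I\big)v,\ v\Big\rangle+o(s^2),$$
which is negative for small $s\ne0$. ∎

### A.7 Proof for Proposition 8

Here $J^*=J(0)=0$. Lift the path $\bar x_t^{-1}x_t^\theta$ to the unit quaternions, starting at $1$, and let $w(\theta)$ be the real part of its endpoint. The function $w$ is continuous on $L^2$, with $w(0)=1$ and $F=-8(1-w^2)$.

Multiply $\bar x_t$ on the right by a smooth noncontractible loop based at $I$. The control $\phi$ of the resulting path has $w(\phi)=-1$. So $J(\phi)=-E$, where $E=\frac12\|\phi\|^2$ does not depend on $\alpha$.

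Suppose $8\alpha>E+1$. Then $w$ does not vanish on $\{J>-E-1\}$. The set
$$\mathcal V=\{\theta:\ J(\theta)>-E-1,\ w(\theta)<0\}$$
is open and contains $\phi$. By (7), $J\ge J(\theta^k)$ on the whole segment from $\theta^k$ to $\theta^{k+1}$. Hence $w$ cannot change sign along that segment, and OC-Flow never leaves $\mathcal V$.

By continuity, $w>0$ on a ball of some radius $r_0>0$ about $0$. Therefore $J\le-r_0^2/2<J^*$ on $\mathcal V$. ∎
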